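# The cost of blind policy sampling in value set iteration for zero-sum Markov games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value set iteration (VSI) speeds up value iteration by evaluating a set of policies at each step. We study how large this set must be if it is chosen without looking at the game. Consider games with $n$ nonabsorbing states, $m\ge2$ actions per player, costs in $[0,1]$ and horizon $H=1/(1-\gamma)\ge m^2$. Let the normalized accuracy $\epsilon$ be below an absolute constant, and put $d=n(m-1)$ and $\Lambda=n\log(1+\sqrt{H/m}/n)$. We prove that $(\Theta(\Lambda/\epsilon))^d$ stationary policies, fixed or sampled, are necessary and sufficient to include an $\epsilon$-optimal one with constant probability in every game. Uniform sampling needs $(\Theta(H/\epsilon))^d$. After adding one state with $2\times(n+2)$ actions, we show that below these thresholds VSI needs $\Omega(H)$ iterations with constant probability. This remains true when VSI is combined with policy switching and policy iteration, provided that the initial policy, the schedule and the tie-breaking rules are chosen independently of the game.

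*Keywords:* Two-person zero-sum Markov game; Value set iteration; Policy switching; Random sampling; Lower bound

## 1. Introduction

Let $M$ be a two-person zero-sum Markov game (MG) with finite state and action sets. At a state $x$, the minimizer and the maximizer simultaneously pick actions $a$ and $b$. The minimizer pays $c(x,a,b)\in[0,1]$, and the next state is $y$ with probability $p(y|x,a,b)$. Fix a discount factor $\gamma\in(0,1)$, and write $\lambda=1-\gamma$ and $H=1/\lambda$. We multiply all discounted costs by $\lambda$, so that values lie in $[0,1]$.

A *policy* $\pi$ assigns a mixed action $\pi_x$ of the minimizer to each state $x$. Define
$$L_\pi(u)(x)=\max_b\sum_a\pi_x(a)\Big(\lambda c(x,a,b)+\gamma\sum_y p(y|x,a,b)u(y)\Big),\qquad L(u)(x)=\min_\pi L_\pi(u)(x).$$
Both operators are monotone contractions in the maximum norm $\|\cdot\|$. The fixed point $V^\pi$ of $L_\pi$ is the cost of $\pi$ against a best response, and $L_\pi(u)\le u$ implies $V^\pi\le u$. The fixed point of $L$ is the equilibrium value function $V^*=\min_\pi V^\pi$ (Shapley, 1953). We call $\pi$ *$\epsilon$-optimal* if $V^\pi\le V^*+\epsilon$, and *greedy for $u$* if $L_\pi(u)=L(u)$.

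Value iteration (VI) applies $L$ repeatedly and reaches accuracy $\epsilon$ within $\lceil H\log(1/\epsilon)\rceil$ steps. Policy iteration (PI) replaces $\pi$ by a policy greedy for $V^\pi$ (Rao, Chandrasekaran, & Nair, 1973). To reduce the dependence on $H$, Chang (2017) proposed value set iteration (VSI) for MGs:
$$V_{k+1}=L\Big(\min\big\{V_k,\ \min_{\pi\in\Delta_k}V^\pi\big\}\Big).$$
Here $\Delta_k$ is a finite set of policies and the minima are taken state by state. We always start from the value $V_0$ of some policy. Monotonicity then gives, as in Theorem 2(4) of that paper,
$$V^*\le V_{k+1}\le V^\pi\qquad(\pi\in\Delta_k).\tag{1}$$

Chang suggested two sources for $\Delta_k$, namely the policies generated by PI and policies sampled at random. He had analyzed sampling for Markov decision processes (Chang, 2014) and left its performance in MGs open. The game setting is different because pure policies no longer suffice, so the sampler has to find the right mixing probabilities.

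The closest earlier results concern the precision of these probabilities. Solan (2003) showed that a small relative perturbation $\delta$ of the transitions of an $n$-state game changes its value by $O(n\delta)$. Frederiksen and Miltersen (2013) used this to round strategies of reachability games to floating-point numbers. With $m$ actions per state, their method gives a game-independent set of $(O(n\epsilon^{-1}\log(mH/\epsilon)))^{n(m-1)}$ policies that contains an $\epsilon$-optimal one. On the negative side, reachability games can require extremely small probabilities (Hansen, Koucký, & Miltersen, 2009), and both VI and PI can be slow on them (Hansen, Ibsen-Jensen, & Miltersen, 2014). These are explicit examples, whose optimal policies a sampler could simply include. We know of no earlier matching lower bound for arbitrary samplers.

In this note we determine the required number of policies up to an absolute constant in the base of the exponential. Throughout, $n\ge1$, $m\ge2$, $H\ge m^2$, and
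$$d=n(m-1),\qquad \Lambda=\Lambda(n,m)=n\log\Big(1+\frac{\sqrt{H/m}}{n}\Big).$$
For $\epsilon$ below an absolute constant, the answer is $(\Theta(\Lambda/\epsilon))^d$ (Theorem 4). The quantity $\Lambda$ is of order $\sqrt{H/m}$ until $H$ reaches $mn^2$, and it grows logarithmically afterwards. Thus floating-point rounding is optimal in this sense for very long horizons, but it is not optimal when $H\ll mn^2$.

We then show that, with one extra state, the lower bound survives policy switching and PI under any game-independent schedule and tie-breaking rules (Theorem 5). With fewer policies, the combined method needs $\Omega(H)$ iterations with probability at least $1/4$.

## 2. Value set iteration with game-independent policy sets

Every game below has two absorbing states $\mathbf 0$ and $\mathbf 1$, with costs $0$ and $1$, which need not be reachable. The other states are called *active*. Let $\mathcal G(n,m)$ be the class of games with $n$ active states, at each of which both players have the actions $1,\dots,m$. Policy sets may depend on $n,m,H$ and $\epsilon$. The letter $C$ denotes an absolute constant that may change between occurrences.

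The first lemma gives a statewise test for $\epsilon$-optimality. It combines a relative-error bound of Solan's type with a variance bound of the kind used by Azar, Munos, and Kappen (2013). For an active state $x$, let
$$D^x_{ab}=\lambda c(x,a,b)+\gamma\sum_y p(y|x,a,b)V^*(y)-V^*(x)\in[-1,1].$$
Say that a mixed action $f$ *passes* a matrix $D$ if
$$\sum_a f_aD_{ab}\le\frac\epsilon6\sum_a f_a\Big(\lambda+D_{ab}^2+\frac{|D_{ab}|}{n}\Big)\qquad\text{for every }b.\tag{2}$$

**Lemma 1.** *Let $0<\epsilon\le1$, and let the game have $n$ active states and arbitrary finite action sets. If $\pi_x$ passes $D^x$ at every active state $x$, then $\pi$ is $\epsilon$-optimal.*

**Proof.** The function
$$\psi(t)=t^2+\frac1n\sum_{y\text{ active}}|t-V^*(y)|$$
is convex, and $0\le\psi\le2$ on $[0,1]$. Put $u=V^*+\epsilon-\frac\epsilon3\psi(V^*)$, so that $V^*\le u\le V^*+\epsilon$. It suffices to show that $L_\pi(u)\le u$. At the absorbing states this follows from $u\ge V^*$.

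Fix an active state $x$ and let
$$s=2V^*(x)+\frac1n\sum_{y\text{ active},\,y\ne x}\operatorname{sgn}\big(V^*(x)-V^*(y)\big)\in[-1,3].$$
For an action pair $(a,b)$, abbreviate $c=c(x,a,b)$, $p_y=p(y|x,a,b)$ and $D=D^x_{ab}$. By Jensen's inequality and the kink of $\psi$ at $V^*(x)$,
$$\lambda\psi(c)+\gamma\sum_yp_y\psi(V^*(y))\ge\psi(V^*(x)+D)\ge\psi(V^*(x))+sD+D^2+\frac{|D|}n.$$
Since $\psi(c)\le2$, it follows that
$$\lambda c+\gamma\sum_yp_yu(y)-u(x)\le\Big(1-\frac{\epsilon s}3\Big)D-\frac\epsilon3\Big(\lambda+D^2+\frac{|D|}n\Big).$$
The factor $1-\epsilon s/3$ lies in $[0,2]$ and does not depend on $a$. Averaging over $\pi_x$ and applying (2) gives $L_\pi(u)(x)\le u(x)$. ∎

The next lemma constructs a small set of mixed actions for one state. We use two published facts.

- **(F1)** For a centered Gaussian vector $\xi$, finitely many events of the form $|\langle w,\xi\rangle|\le t$ hold simultaneously with probability at least the product of their probabilities (Šidák, 1967).
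- **(F2)** For $0<\alpha\le1/2$, the cube $[0,1]^j$ contains a set of $O(jq\log(2q)\,\alpha^{-1}\log(1/\alpha))$ points that meets every intersection of $q$ half-spaces occupying at least a fraction $\alpha$ of the cube (Haussler & Welzl, 1987; Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989).

The use of (F1) to control many rounding errors at once comes from discrepancy theory (Giannopoulos, 1997).

**Lemma 2.** *Let $0<\epsilon\le1$ and $m'\ge1$. There is a set $F$ of at most $C^{m'}(C\Lambda/\epsilon)^{m-1}$ mixed actions with the following property. If $D\in[-1,1]^{m\times m'}$ and some mixed action $f^*$ satisfies $\sum_af^*_aD_{ab}\le0$ for all $b$, then some member of $F$ passes $D$.*

**Proof.** Put $\eta=\epsilon/24$ and
$$r(t)=\min\big\{t/2,\ \eta(\sqrt{\lambda t}+t/n)\big\}.$$
The function $r(t)$ is increasing and $r(t)/t$ is nonincreasing.

We first find a large polytope of passing actions. Let $\bar f_a=(1-\eta\lambda)f_a^*+\eta\lambda/m$, so that $\sum_a\bar f_aD_{ab}\le\eta\lambda$. Assume that $\bar f_m$ is the largest coordinate. The final set $F$ will be the union over the $m$ possible positions of that coordinate. Write
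$$r_a=r(\bar f_a),\qquad \sigma_b=\Big(\sum_{a\le m}r_a^2D_{ab}^2\Big)^{1/2}.$$
Let $P$ consist of the vectors $f=\bar f+\xi$, with $\xi_m=-\sum_{a<m}\xi_a$, such that
$$|\xi_a|\le r_a\quad(a\le m),\qquad\Big|\sum_{a<m}\xi_aD_{ab}\Big|\le\sigma_b\quad(b\le m').\tag{3}$$
Each $f\in P$ is a mixed action with $\bar f_a/2\le f_a\le3\bar f_a/2$. By the triangle inequality and the arithmetic–geometric mean inequality,
$$\sigma_b\le\eta\Big(\frac\lambda2+\frac12\sum_a\bar f_aD_{ab}^2+\frac1n\sum_a\bar f_a|D_{ab}|\Big).$$
Also $|\xi_mD_{mb}|\le\sigma_b$. Hence
$$\sum_af_aD_{ab}\le\eta\lambda+2\sigma_b\le4\eta\sum_af_a\Big(\lambda+D_{ab}^2+\frac{|D_{ab}|}n\Big),$$
so every $f\in P$ passes $D$.

Regard $P$ as a subset of $\mathbb R^{m-1}$ through its first $m-1$ coordinates. Take independent $\xi_a\sim N(0,r_a^2)$ for $a<m$. The constraint $|\xi_m|\le r_m$ has probability at least $1/(2\sqrt m)$, because $\xi_m$ has variance at most $mr_m^2$. Every other constraint in (3) has probability at least $1/2$. The Gaussian density is at most $\prod_{a<m}r_a^{-1}$, so (F1) gives
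$$\operatorname{vol}(P)\ge2^{-m-m'}m^{-1/2}\prod_{a<m}r_a.\tag{4}$$

We now construct a set that meets every such $P$. Let $t_0=\eta\lambda/(2m)$ and $t_{j+1}=t_j+r(t_j)$. A *box* is a product of $m-1$ intervals $[t_j,t_{j+1}]$ whose left endpoints sum to at most $1$. The boxes cover $P$.

An interval $[t_j,t_{j+1}]$ that meets $[\bar f_a-r_a,\bar f_a+r_a]$ has length at most $3r_a/2$. The boxes meeting $P$ therefore have total volume at most $\prod_{a<m}5r_a$. By (4), $P$ occupies at least a fraction $\alpha=20^{-m-m'}$ of some box. Apply (F2) in dimension $m-1$ with $q=2(m+m')$, and place an affine copy of the resulting set, which has at most $C^{m+m'}$ points, in every box. One of these points lies in $P$. Points that are not mixed actions are discarded.

It remains to count the boxes. Let $J$ be the number of points $t_j\le1/m$. Since $r(t_{j+1})\le\frac32r(t_j)$,
$$\frac23(J-1)\le\int_{t_0}^{1/m}\frac{dt}{r(t)}\le2\log\frac{2H}\eta+\frac1\eta\int_0^{1/m}\frac{dt}{\sqrt{\lambda t}+t/n}=2\log\frac{2H}\eta+\frac{2\Lambda}\eta.$$
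The assumption $H\ge m^2$ gives $\Lambda\ge\log(1+H^{1/4})$, and so $J\le C\Lambda/\epsilon$.

The gaps $t_{j+1}-t_j$ increase, and $t_J-t_0>1/(2m)$. Thus every interval of length $1/m$ contains at most $2J$ grid points, and $\sum_je^{-mt_j}\le4J$. The number of boxes is at most
$$e^m\Big(\sum_je^{-mt_j}\Big)^{m-1}\le e^m(4J)^{m-1}.$$
Since $m\le2(m-1)$, the bound on $|F|$ follows. ∎

For the lower bound we hide a mixed action at each state of a birth–death chain. Small relative errors add up along such a chain, a phenomenon familiar from perturbation theory (cf. O'Cinneide, 1993).

Fix an integer $1\le\ell\le\sqrt{H/m}$. The *path game* has active states $x_1,\dots,x_\ell$, with $x_0=\mathbf 0$ and $x_{\ell+1}=\mathbf 1$. Set
$$v_0=0,\qquad v_i=\frac13+\frac i{3\ell}\quad(1\le i\le\ell),\qquad v_{\ell+1}=1,\qquad\omega_i=v_{i+1}-v_i,$$
$$\theta=\frac{\ell^2}{eH},\qquad\rho=\frac\theta{6\ell},\qquad R=\log\frac1{m\theta}=1+\log\frac H{m\ell^2}.$$
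For $1\le i\le\ell$ and $a<m$, draw independent targets $\theta_{ia}$ with density $1/(Rt)$ on $[\theta,1/m]$.

The cost at $x_i$ is $v_i$. Under the action pair $(a,b)$, the state moves to $x_{i+1}$ with probability $\rho U/\omega_i$, moves to $x_{i-1}$ with probability $\rho W/\omega_{i-1}$, and otherwise stays. Here
$$(U,W)=\begin{cases}\big(1,\ \mathbb 1[a=b]/\theta_{ib}\big)&b<m,\\[2pt]\big(\frac1{m-1}\sum_{j<m}\mathbb 1[a=j]/\theta_{ij},\ 1\big)&b=m.\end{cases}$$
Each of the two probabilities is at most $3\ell\rho/\theta=1/2$.

**Lemma 3.** *For $0<\epsilon\le1/112$, any fixed policy is $\epsilon$-optimal in the random path game with probability at most $(C\epsilon/(\ell R))^{\ell(m-1)}$.*

**Proof.** Fix $\pi$, put $z_{ia}=\pi_{x_i}(a)/\theta_{ia}$ for $a<m$, and define
$$\delta_i=\max\Big\{1-\min_{a<m}z_{ia},\ \frac1{m-1}\sum_{a<m}z_{ia}-1\Big\}\ge0.$$
At $x_i$ the maximizer has an action for which the averages $U_i,W_i$ of $U,W$ under $\pi$ satisfy
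$$U_i\ge1\ge W_i\ge0,\qquad U_i-W_i=\delta_i.$$
This action gives $v$ the drift $\rho\delta_i\ge0$. The policy with all $z_{ia}=1$ exists, because $\sum_{a<m}\theta_{ia}<1$, and it makes every drift zero. Hence $L(v)=v$ and $V^*(x_i)=v_i$.

Suppose that $\pi$ is $\epsilon$-optimal, and let $g_i=(V^\pi(x_{i+1})-V^\pi(x_i))/\omega_i$. Since $\omega_0,\omega_\ell\ge1/3$, we have $g_0\le1+3\epsilon$ and $g_\ell\ge1-3\epsilon$. The equation $V^\pi=L_\pi(V^\pi)$ and the bound $\gamma\ge3/4$ give
$$U_ig_i-W_ig_{i-1}\le\frac{\lambda(V^\pi(x_i)-v_i)}{\gamma\rho}\le\frac{22\epsilon}\ell.\tag{5}$$
If $g_i\ge1/2$, then (5) forces $g_{i-1}>0$ and hence $g_{i-1}\ge g_i-22\epsilon/\ell$. By backward induction, every $g_i$ is at least $1-25\epsilon\ge1/2$. Using (5) again,
$$\frac{\delta_i}2\le(U_i-1)g_i+(1-W_i)g_{i-1}\le\frac{22\epsilon}\ell+g_{i-1}-g_i.$$
Summing over $i$ yields
$$\sum_i\delta_i\le S:=56\epsilon\le\frac12.\tag{6}$$

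We now bound the probability of (6). Let $0<s\le1/2$. The event $\delta_i\le s$ confines $(z_{ia})_{a<m}$ to the simplex
$$z_{ia}\ge1-s,\qquad\sum_{a<m}(z_{ia}-1+s)\le2(m-1)s,$$
whose volume is at most $(2es)^{m-1}$. The event is impossible if $\pi_{x_i}(a)=0$ for some $a<m$. Otherwise the $z_{ia}$ are independent and have densities at most $2/R$ on $[1/2,\infty)$. In both cases
$$\Pr(\delta_i\le s)\le(4es/R)^{m-1}.$$

Under (6), the positive integers $k_i=\lfloor\ell\delta_i/S\rfloor+1$ have sum at most $2\ell$, and $\delta_i\le\min\{S,k_iS/\ell\}$. There are $\binom{2\ell}\ell\le4^\ell$ such integer vectors, and each has $\prod_ik_i\le2^\ell$. The $\delta_i$ are independent, so (6) has probability at most $4^\ell(8eS/(\ell R))^{\ell(m-1)}$. ∎

Part (1) of the following theorem gives one policy set with which VSI needs a single iteration on every game. Part (2) shows that no sampling distribution improves on its size, apart from the constant. Part (3) gives the cost of uniform sampling, in which the $\pi_x$ are independent and uniform on their simplices.

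**Theorem 4.** *Let $H\ge m^2$ and $0<\epsilon\le1/112$.*

1. *There is a set $\Delta$ of at most $(C\Lambda/\epsilon)^d$ policies that contains an $\epsilon$-optimal policy for every game in $\mathcal G(n,m)$. With $\Delta_0=\Delta$, VSI satisfies $\|V_1-V^*\|\le\epsilon$.*
2. *There is a random game in $\mathcal G(n,m)$ in which each fixed policy is $\epsilon$-optimal with probability at most $(C\epsilon/\Lambda)^d$. Consequently, for any game-independent random set of at most $N$ policies, there is a game in which the set contains an $\epsilon$-optimal policy with probability at most $N(C\epsilon/\Lambda)^d$.*
3. *A uniform policy is $\epsilon$-optimal with probability at least $(\epsilon/H)^d$ in every game of $\mathcal G(n,m)$, and with probability at most $(2\epsilon/H)^d$ in one of them.*

**Proof.** For part (1), take all policies whose mixed actions belong to the set $F$ of Lemma 2 with $m'=m$. Each $D^x$ satisfies the hypothesis of that lemma, because $L(V^*)=V^*$. Now apply Lemma 1 and inequality (1).

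For part (2), suppose first that $n\le\sqrt{H/m}$. Use one path with $\ell=n$, for which $\ell R\ge\Lambda$. Otherwise put $\ell_0=\lfloor\sqrt{H/m}\rfloor$ and split the active states as evenly as possible into $\lceil n/\ell_0\rceil$ independent paths. Their lengths $\ell$ lie in $[\ell_0/2,\ell_0]$, so $\ell R\ge\frac14\sqrt{H/m}\ge\Lambda/4$. An $\epsilon$-optimal policy is $\epsilon$-optimal on every path, and the bounds of Lemma 3 multiply. The consequence follows from a union bound and averaging over the game.

For part (3), let $\pi^*$ be greedy for $V^*$. Every policy $\pi=(1-\epsilon\lambda)\pi^*+\epsilon\lambda\pi'$ satisfies $L_\pi(V^*+\epsilon)\le V^*+\epsilon$. These policies have uniform measure $(\epsilon\lambda)^d$.

Conversely, at each active state let action $m$ of the minimizer cost $0$ and keep the state fixed. Let the other actions cost $1$ and lead to $\mathbf 1$. A policy that puts total mass $t$ on the other actions has value $t/(\lambda+\gamma t)$ there, while $V^*=0$. Thus $\epsilon$-optimality requires $t\le2\epsilon\lambda$ at every active state, which has probability $(2\epsilon\lambda)^d$. ∎

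In particular, $d\log_2(\Lambda/\epsilon)\pm O(d)$ bits are necessary and sufficient to specify an $\epsilon$-optimal policy to a decoder that does not know the game.

## 3. Value set iteration with policy switching and policy iteration

Theorem 4(2) does not by itself bound the number of iterations. VSI takes its minimum separately at each state, policy switching can assemble a good policy from bad ones, and PI can repair a bad sample. We now defeat all three mechanisms at once.

For a nonempty list $\Delta$, the *switching policy* $\pi_{\rm ps}(\Delta)$ plays at $x$ the mixed action of the first member of $\Delta$ that minimizes $V^\pi(x)$. The function $u=\min_{\pi\in\Delta}V^\pi$ satisfies $L_{\pi_{\rm ps}(\Delta)}(u)\le u$ by monotonicity. This gives the improvement property used by Chang (2017):
$$V^{\pi_{\rm ps}(\Delta)}\le\min_{\pi\in\Delta}V^\pi.\tag{7}$$
His algorithm VSI-PS includes $\pi_{\rm ps}(\Delta_{k-1})$ in every $\Delta_k$ with $k\ge1$.

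Call a policy *blind* if it is chosen independently of the game. We consider the following methods.

**Blind scheme**

1. **Initialization:** Choose VSI or VSI-PS. Let $V_0$ be the value of a blind policy.
2. **Loop:** For $k=0,1,\dots$:
   - 2.1 Form a finite nonempty list $\Delta_k$ of blind policies and of policies greedy for *available* functions. These functions are $V_0,\dots,V_k$, the values of members of earlier lists, and their pointwise minima. In VSI-PS, also include the *incumbent* $\pi_{\rm ps}(\Delta_{k-1})$ when $k\ge1$.
   - 2.2 Compute $V_{k+1}$ by the VSI update.

The blind policies, and the schedule that says which operation fills each position of each list, may have any joint distribution independent of the game. Ties among greedy actions at a state are resolved by a fixed function of the one-step payoff matrix at that state. A blind scheme can, for example, run PI from every sample in parallel, with one improvement per iteration, while also switching among all the results.

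Let $\mathcal G^+(n,m)$ be defined like $\mathcal G(n,m)$, but with one more active state $o$, where the minimizer has $2$ actions and the maximizer has $n+2$. Let $N$ bound the number of blind policies used up to iteration $H/8$, including the initial one.

**Theorem 5.** *There are absolute constants $C_1,\epsilon_0>0$ such that the following holds for $H\ge m^2$ and $0<\epsilon\le\epsilon_0$.*

1. *For every blind scheme with $N\le\frac12(\Lambda/(C_1\epsilon))^d$, there is a game in $\mathcal G^+(n,m)$ on which the following event has probability at least $1/4$. For all $k\le H/8$, we have $\|V_k-V^*\|>\epsilon$, no member of $\Delta_k$ is $\epsilon$-optimal, and no policy greedy for $V_k$ is $\epsilon$-optimal.*
2. *If each blind policy is uniformly distributed, the same conclusion holds for $N\le\frac12(H/(C_1\epsilon))^d$.*
3. *There is a fixed set $\Delta_0$ of at most $(C_1\Lambda/\epsilon)^{d+1}$ policies with which $\|V_1-V^*\|\le\epsilon$ in every game of $\mathcal G^+(n,m)$.*

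**Proof.** We prove parts (1) and (2) together. Put $\kappa=16\epsilon$, and take $\epsilon_0$ small enough that $11\kappa\le1/112$. Let $M$ be the hard game of Theorem 4(2) or 4(3), respectively, and let $v$ be its value. For $C_1$ large enough, with probability at least $1/2$ none of the blind policies restricts to an $11\kappa$-optimal policy of $M$. Fix an outcome of $M$ and of the scheme's random choices for which this holds.

*The extra state.* For $h\in\{0,1\}$, extend $M$ to a game $M^h$ by adding $o$. The minimizer's action at $o$ is $a\in\{0,1\}$. The maximizer's actions are as follows.

| Action | Cost | Next state |
|---|---|---|
| stop | $\frac12+\kappa a$ | $\mathbf 1$ with probability $\frac12+\kappa a$, otherwise $\mathbf 0$ |
| wait | $\frac12+\kappa(h-a)$ | $o$ |
| test $y$, for each active state $y$ of $M$ | $\frac12-\kappa a$ | $y,\mathbf 0,\mathbf 1$ with probabilities $\frac12,\frac{v(y)}2,\frac{1-v(y)}2$ |

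The first two actions form a variant of the Big Match (Blackwell & Ferguson, 1968), which makes greedy steps slow. The tests hide $h$ from every policy that plays badly in $M$.

Every available function $u$ has $u(\mathbf 0)=0$ and $u(\mathbf 1)=1$. For such $u$, write
$$\hat u=\frac{u(o)-1/2}\kappa,\qquad E(u)=\frac\gamma{2\kappa}\max_{y\text{ active in }M}\big(u(y)-v(y)\big).$$
Let $q$ denote the probability of $a=1$. On the scale of $\hat u$, the one-step payoffs of stopping, waiting and the best test are
$$q,\qquad\lambda(h-q)+\gamma\hat u,\qquad E(u)-\lambda q.$$
Since $o$ cannot be reached from $M$, it follows that
$$\hat V^\pi=\max\{q,\ h-q,\ E(V^\pi)-\lambda q\},\qquad\hat V^*=h/2.\tag{8}$$

A greedy policy minimizes $\max\{q,Z-\lambda q\}$, where $Z=\max\{\lambda h+\gamma\hat u,E(u)\}$. When $\hat u\ge0$, the unique minimizer is $q=\min\{1,Z/(1+\lambda)\}$, and the minimum is at least $Z/(1+\lambda)$. With $\beta=\gamma/(1+\lambda)$, we obtain
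$$\widehat{L(u)}\ge G(\hat u),\qquad q\ge\min\{1,G(\hat u)\},\qquad\text{where }G(t)=\frac h2+\beta\Big(t-\frac h2\Big)\ge\beta t.\tag{9}$$
Note that $\beta\ge\max\{3/5,1-2\lambda\}$. From now on $k\le H/8$, so $\beta^k\ge3/4$ and $\beta^{2k}\ge1/2$.

Call a policy *exposed* if $\hat V^\pi\le3$. By (8), being exposed does not depend on $h$, and the value of an unexposed policy does not depend on $h$. Each blind policy has $E(V^\pi)>11\gamma/2>4$, so it is unexposed. Let $\tau$ be the first $k\le H/8$ for which $\Delta_k$ contains an exposed policy, and put $\tau=\infty$ if there is none.

*The lists up to and including $\Delta_\tau$ do not depend on $h$.* At the states of $M$, the runs on $M^0$ and $M^1$ always agree, because $o$ is unreachable and ties are resolved state by state. At $o$ we use induction on $k$.

Suppose that the lists before $\Delta_k$ agree and contain no exposed policy. By (9), every function available at iteration $k$ has $\hat u\ge3\beta^k$. Since $3\beta^{k+1}>1$, every greedy member of $\Delta_k$ has $q=1$ in both runs. The incumbent is selected by comparing values of unexposed policies, so it also agrees in both runs. The blind policies agree by definition. This completes the induction, and shows that $\tau$ does not depend on $h$ either.

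*The choice of $h$.* Let $q^\circ$ be the probability of $a=1$ under the incumbent in $\Delta_\tau$. If there is no such incumbent, put $q^\circ=1$. Define
$$\operatorname{loss}(q)=\max\{q,h-q\}-h/2.$$
The number $q^\circ$ is the same in both runs. Hence $\operatorname{loss}(q^\circ)\ge1/4$ for at least one $h$: take $h=0$ if $q^\circ\ge1/4$, and $h=1$ otherwise. Fix such an $h$.

*The error decreases slowly.* We prove by induction on $k$ that

- (a) every function available at iteration $k$ has $\hat u-h/2\ge\beta^{2k}/4$;
- (b) every exposed member of $\Delta_k$ has $\operatorname{loss}(q)\ge\beta^{2k+1}/4$.

Statement (a) holds for $k=0$, because $\hat V_0>3$. Assume (a) at $k$ and (b) at all earlier iterations. By (9), any policy greedy for an available function has $\operatorname{loss}(q)\ge q-h/2\ge\beta^{2k+1}/4$. Blind policies are unexposed, so only the incumbent remains to be checked.

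The incumbent is unexposed if $k<\tau$, and it has loss at least $1/4$ if $k=\tau$. If $k>\tau$, repeated use of (7) shows that $\Delta_{k-1}$ contains an exposed policy. The incumbent then copies its action at $o$ from an exposed member of $\Delta_{k-1}$, and inherits that member's loss bound. This proves (b).

By (8) and (b), every $\pi\in\Delta_k$, exposed or not, has $\hat V^\pi-h/2\ge\beta^{2k+1}/4$. Applying (9) to the VSI update gives $\hat V_{k+1}-h/2\ge\beta^{2k+2}/4$. Pointwise minima preserve these bounds, so (a) holds at $k+1$.

Consequently $V_k$, the members of $\Delta_k$ and the policies greedy for $V_k$ all have error at $o$ at least
$$\frac{\kappa\beta^{2k+1}}4\ge\frac{16\epsilon}4\cdot\frac12\cdot\frac35>\epsilon.$$
If $h$ is drawn as an independent fair bit, this event has overall probability at least $1/4$. Averaging over $(M,h)$ gives a single game on which it has probability at least $1/4$.

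For part (3), apply Lemmas 1 and 2 with $n+1$ in place of $n$, using a $2\times(n+2)$ matrix at $o$. We have $\Lambda(n+1,m)\le2\Lambda$ and, by concavity of the logarithm, $\Lambda(n+1,2)\le2\sqrt m\,\Lambda$. The product set therefore has at most $C^{n+2}\sqrt m\,(C\Lambda/\epsilon)^{d+1}$ members. Since $n\le d$ and $m\le d+1$, the prefactor can be absorbed into $C_1$. Inequality (1) finishes the proof. ∎

## 4. Concluding remark

Below the sample sizes in Theorem 5, a blind scheme improves the worst-case iteration bound of VI by at most a factor $O(\log(1/\epsilon))$. The sampling distribution still matters greatly. For fixed $n$, $m$ and small $\epsilon$, uniform sampling needs order $H^d$ policies on $\mathcal G(n,m)$, while the best game-independent set needs order $(\log H)^d$. The grid in Lemma 2 shows where the samples should go. Above a small cutoff, its density in each action probability $t$ is proportional to $1/(\sqrt{t/H}+t/n)$.

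The lower bounds do not cover methods that adapt their sampling distribution or schedule to the values they observe. Fully adaptive methods can do much better. For example, $O(n^2\log(H/\epsilon))$ adaptively chosen evaluations of $L$ suffice to approximate $V^*$ when computation between evaluations is free (Chen, Li, & Yannakakis, 2024). It would be useful to know how little adaptivity removes the exponent $d$. We also leave open the range $H<m^2$ and the gap between the exponents $d$ and $d+1$ in Theorem 5.

## References

Azar, M. G., Munos, R., & Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 325–349.

Blackwell, D., & Ferguson, T. S. (1968). The Big Match. *Annals of Mathematical Statistics*, 39, 159–163.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 929–965.

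Chang, H. S. (2014). Value set iteration for Markov decision processes. *Automatica*, 50, 1940–1943.

Chang, H. S. (2017). Value set iteration for two-person zero-sum Markov games. *Automatica*. doi:10.1016/j.automatica.2016.10.010.

Chen, X., Li, Y., & Yannakakis, M. (2024). Computing a fixed point of contraction maps in polynomial queries. arXiv:2403.19911.

Frederiksen, S. K. S., & Miltersen, P. B. (2013). Approximating the value of a concurrent reachability game in the polynomial time hierarchy. In *Proceedings of ISAAC 2013*.

Giannopoulos, A. A. (1997). On some vector balancing problems. *Studia Mathematica*, 122, 225–234.

Hansen, K. A., Ibsen-Jensen, R., & Miltersen, P. B. (2014). The complexity of solving reachability games using value and strategy iteration. *Theory of Computing Systems*, 55, 380–403.

Hansen, K. A., Koucký, M., & Miltersen, P. B. (2009). Winning concurrent reachability games requires doubly-exponential patience. In *Proceedings of LICS 2009*.

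Haussler, D., & Welzl, E. (1987). ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 127–151.

O'Cinneide, C. A. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65, 109–120.

Rao, S. S., Chandrasekaran, R., & Nair, K. P. K. (1973). Algorithms for discounted stochastic games. *Journal of Optimization Theory and Applications*, 11, 627–637.

Shapley, L. S. (1953). Stochastic games. *Proceedings of the National Academy of Sciences*, 39, 1095–1100.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62, 626–633.

Solan, E. (2003). Continuity of the value of competitive Markov decision processes. *Journal of Theoretical Probability*, 16, 831–845.
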